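# Quickest Detection of Dim Intermittent Signals: The Optimal Delay in Vision Based Aircraft Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a pixel sized aircraft can be detected when it emerges anywhere in a large noisy image, moves at random, and repeatedly drops out of view. Under the intermittent signal detection (ISD) criterion of James, Ford and Molloy, the least delay of any rule is $T(e^{(1+o(1))B/(IT)}-1)$. Here $T$ is the fading time, $I$ is an information rate, and $B$ is an explicit logarithmic search cost. Thresholding the hidden Markov model filter attains this delay, uniformly as the signal to noise ratio $\chi$ vanishes. We also find the exact asymptotics $I\sim\kappa e^{\gamma_g}e^{-c_g/\chi}$. The constants $c_g,\gamma_g$ are explicit functions of the motion model, and $\kappa$ is the same for all motion models and pixel densities. A sharp detectability threshold follows.

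**Index Terms.** Bayesian quickest change detection, intermittent signals, track before detect, directed polymers.

## I. Introduction

A distant aircraft may be too faint to see in any one frame, so a detector must accumulate evidence along an unknown trajectory before the aircraft fades. James, Ford and Molloy [1] posed this as an ISD problem. They proved that a posterior threshold is optimal for a two-state signal, and applied the rule to images by merging all pixel states into one. The rule performed well on flight data. However, merging does not prove optimality, because the frames are dependent given the merged state. It also leaves open how long detection must take and how faint a detectable aircraft can be.

Shiryaev [2] solved the Bayesian problem for a permanent change in independent data. Asymptotic theories cover dependent data [3] and fixed hidden Markov models (HMMs) [4]. An aggregation argument for permanent changes in HMMs appears in [5], and we do not use it. A single transient signal is treated in [6], and error exponents for detecting a walk on a graph in [7]. These works do not give the joint dependence of the delay on image size, intermittency and signal strength.

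The likelihood ratio of a moving point target is the partition function of a directed polymer [8]. McCulloch and Nahum [9] predicted from renormalisation arguments that planar tracking succeeds at every signal strength, with exponentially large error for weak signals. For the simple random walk, the polymer estimates of Berger, Caravenna and Turchi [10] and Berger and Nakajima [11] determine the information rate up to constant factors. The existence of limiting constants for the closely related moment exponents is conjectured in [11].

We obtain three results.

i) A lower bound on the delay of every rule in the aircraft model of [1], and a matching upper bound for the threshold rule (Theorem 2).

ii) The exact weak signal asymptotics of the information rate, with a universal constant (Theorem 1).

iii) The location and shape of the transition from detecting the aircraft's first appearance to missing many appearances (Corollary 2).

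Section II describes the model. Sections III and IV treat the information rate and the delay, and Section V gives consequences for aircraft detection. The two longest proofs are in the appendix.

## II. Problem Formulation

Let $\Lambda\subset\mathbb Z^2$ be a square of $N$ pixels. The state $Z_k\in\Lambda\cup\{\partial\}$ is a Markov chain with $Z_0=\partial$, where $\partial$ means that no aircraft is apparent.

- From $\partial$, the chain moves to a uniformly chosen pixel with probability $\rho$.
- From a pixel, it *fades* to $\partial$ with probability $1-a$, where $a=e^{-1/T}$ and $0<T\le\infty$. Otherwise it takes a step with law $g$, and goes to $\partial$ if the step leaves $\Lambda$.

A *visit* is a maximal run of times with $Z_k\ne\partial$.

The *patch* $g$ is fixed. Its steps have maximum norm at most $r$, and the differences of its support points generate $\mathbb Z^2$. Its mean $\bar g$ is arbitrary, its covariance is $\Sigma$, and its $t$-step law is $g_t$.

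Given the states, the pixel values $y_k^x$ are independent, with density $p$ if $Z_k=x$ and density $q$ otherwise, where $p\ll q$. Let $\mathbb Q$ be the law under which all pixels have density $q$. Put $b_k(x)=p(y_k^x)/q(y_k^x)$ and $\xi_k(x)=b_k(x)-1$. For a fixed $K$ we assume
$$\chi\triangleq\mathbb E_{\mathbb Q}\xi^2>0,\qquad \mathbb E_{\mathbb Q}\xi^4\le K\chi. \tag{1}$$
This implies $\chi\le K$. It covers Gaussian mean shifts of bounded size and all uniformly bounded likelihood ratios. We write $h\triangleq\log(2+1/\chi)$. Constants $C$ depend only on $g$ and $K$ unless stated otherwise.

For an almost surely finite, possibly randomised, stopping rule $\tau$, the alert delay and false alarm probability are
$$\mathrm{AD}(\tau)\triangleq\mathbb E\sum_{k<\tau}\mathbf 1\{Z_k\ne\partial\},\qquad \mathrm{PFA}(\tau)\triangleq\mathbb P(Z_\tau=\partial).$$
The ISD cost of [1] is $J(\tau)=c\,\mathrm{AD}(\tau)+\mathrm{PFA}(\tau)$. Let $\mathrm{AD}^*(\alpha)$ be the infimum of the delay over rules with $\mathrm{PFA}\le\alpha$.

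The unnormalised HMM filter has masses $z_k(x)$ on pixels and $v_k$ on $\partial$. Starting from $z_0=0$ and $v_0=1$,
$$\begin{aligned}z_k(x)&=b_k(x)\big[a\,(z_{k-1}*g)(x)+\rho v_{k-1}/N\big],\quad x\in\Lambda,\\ v_k&=(1-\rho)v_{k-1}+(1-a)|z_{k-1}|+a\sum_xz_{k-1}(x)e(x).\end{aligned}\tag{2}$$
Here $|z|$ is total mass and $e(x)$ is the probability that a step from $x$ leaves $\Lambda$. The posterior odds are $R_k=|z_k|/v_k$. The rule of [1] is
$$\tau_\alpha\triangleq\inf\{k:1/(1+R_k)\le\alpha\},$$
and conditioning on the data gives $\mathrm{PFA}(\tau_\alpha)\le\alpha$.

## III. Dim Signal Detection: Information Rate

This section finds the rate at which a visible aircraft generates evidence. We reduce the rate to a finite horizon quantity, take the weak signal limit, and then prove concentration.

### A. Finite Horizon Representation

Remove the boundary and the fading, so that the aircraft follows a walk $S$ on $\mathbb Z^2$ with step law $g$. Averaging over the walk only, define
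$$W_t(x,y)\triangleq E_x\Big[\mathbf 1\{S_t=y\}\prod_{k=1}^tb_k(S_k)\Big].$$
Write $W_t(\nu,f)=\sum_{x,y}\nu(x)W_t(x,y)f(y)$. Then $W_t(\nu)\triangleq W_t(\nu,1)$ is the likelihood ratio of $t$ frames under the law $\mathbb P_\nu$ in which $S_0\sim\nu$. Set
$$D_t(\nu)\triangleq\mathbb E_{\mathbb Q}[W_t(\nu)\log W_t(\nu)].$$

For frames $Y$ and side information $\mathcal H$, let $\Delta(Y|\mathcal H)$ be the mean relative entropy of the conditional law of $Y$ with respect to $\mathbb Q$. It obeys the chain rule, and
$$\Delta(Y|\mathcal H,\mathcal H')=\Delta(Y|\mathcal H)+\mathrm{MI}(Y;\mathcal H'|\mathcal H), \tag{3}$$
where MI is mutual information. Revealing an intermediate position shows that $D_t(\delta_0)$ is subadditive. We may therefore define
$$I\triangleq\lim_t D_t(\delta_0)/t=\inf_t D_t(\delta_0)/t.$$
We will also use that a $\mathbb Z^2$-valued variable of total variance $V$ has entropy $H\le C+\log(1+V)$.

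The local limit theorem gives
$$\sup_xg_t(x)\le\frac C{1+t},\qquad u_t\triangleq\sum_xg_t(x)^2=\frac1{c_gt}+O(t^{-2}),\qquad c_g\triangleq4\pi\sqrt{\det\Sigma}. \tag{4}$$
Define $\lambda>0$ by $\chi\sum_{t\ge1}e^{-\lambda t}u_t=1$. By (4), as $\chi\to0$,
$$\lambda\sim e^{\gamma_g}e^{-c_g/\chi},\qquad \gamma_g\triangleq\sum_{t\ge1}(c_gu_t-1/t).$$

**Lemma 1.** There is an integer $\ell\ge1$ such that $n=\ell^2$ satisfies $1/C\le\lambda n\le C$ and the following holds. If $\omega$ is uniform on $\{0,\dots,\ell-1\}^2$, then for all $t\ge1$,
$$It-C\le D_t(\omega)\le It+C\log(2+\lambda t), \tag{5}$$
$$D_t(\delta_0)\le It+C\log(2+\lambda t)+Ch. \tag{6}$$
Moreover, $I\le\lambda$ and $\mathbb E_{\mathbb Q}W_t(\delta_0)^2\le Ce^{2\lambda t}/\chi$.

**Lemma 2.** Let $\varphi=g_{\lfloor1/\lambda\rfloor}$. For each integer $s\ge1$, $D_{\lfloor s/\lambda\rfloor}(\varphi)$ converges as $\chi\to0$ to a number $d(s)$ that depends on neither the patch nor the densities.

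Both lemmas are proved in the appendix. Lemma 2 is a form of the universality of the critical stochastic heat flow [12]–[14], and we prove it directly under assumption (1). The new ingredient is (5). Its errors do not grow as $\chi\to0$, which lets us exchange the long time and weak signal limits.

### B. Weak Signal Law

**Theorem 1.** There is an absolute constant $\kappa\in(0,1]$ such that, for every patch and uniformly over densities satisfying (1),
$$I=(\kappa+o(1))\,e^{\gamma_g}\exp\Big(-\frac{4\pi\sqrt{\det\Sigma}}{\chi}\Big)\qquad\text{as }\chi\to0. \tag{7}$$
For all densities satisfying (1), $\lambda/C\le I\le\lambda$.

*Proof.* Let $S_0=X+X'$ with independent $X\sim\omega$ and $X'\sim\varphi$. Revealing $X'$ and using (3) gives
$$0\le D_t(\omega)-D_t(\omega*\varphi)\le\mathrm{MI}(S_0;X')=H(\omega*\varphi)-H(\omega).$$
The same holds with $\omega$ and $\varphi$ exchanged. All three entropies are $\log n+O(1)$, so $|D_t(\varphi)-D_t(\omega)|\le C$. Lemmas 1 and 2 now give
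$$\limsup_{\chi\to0}|I/\lambda-d(s)/s|\le C\log(2+s)/s.$$
Letting $s\to\infty$ shows that $I/\lambda\to\kappa\triangleq\lim_s d(s)/s\le1$.

By universality, it suffices to check $\kappa>0$ in one model. Take Gaussian pixels and $g$ uniform on $\{0,1\}^2$. This is the simple random walk in affine space-time coordinates, and $c_g=\pi$. For this model, [10, Theorem 2.2] gives
$$\mathbb E_{\mathbb Q}[W_t(\delta_0)\wedge1]\le C\exp(-te^{-\pi/\chi}/C)$$
for all $t$ and all small $\chi$. The Bretagnolle–Huber inequality bounds the left side below by $\frac12e^{-D_t(\delta_0)}$. Hence $I\ge\lambda/C$ in this model, and $\kappa>0$.

For a general patch we now have $I\ge\kappa\lambda/2$ whenever $\chi\le\chi_1$, for some $\chi_1>0$. If $\chi>\chi_1$, replace each pixel independently by a fresh sample from $q$ with probability $1-\sqrt{\chi_1/\chi}$. This preserves (1), lowers $\chi$ to $\chi_1$, and cannot increase $I$. Thus $I\ge1/C$, while $\lambda\le C$. ∎

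### C. Concentration of the Likelihood Ratio

**Lemma 3.** Consider any sequence of densities satisfying (1).

(a) If $\theta>0$ and $\theta h\to0$, then, uniformly in $t$,
$$\log\mathbb E_{\mathbb Q}W_t(\delta_0)^{1+\theta}\le(1+o(1))\theta It+o(1).$$

(b) If $It/h\to\infty$, then $\log W_t(\omega)/(It)\to1$ in $L^1(\mathbb P_\omega)$.

*Proof.* (a) Let $j=\lceil\lambda^{-1}\sqrt{h/\theta}\rceil$, so that $\lambda j/h\to\infty$ and $\theta\lambda j\to0$. Under $\mathbb P_{\delta_0}$, the variable $X=\log W_j(\delta_0)$ satisfies $\mathbb P(X\le-x)\le e^{-x}$. The second moment bound in Lemma 1 gives $\mathbb P(X\ge C\lambda j+x)\le e^{-x}$. Taylor's formula, (6) and Theorem 1 then yield
$$\mathbb E_{\mathbb Q}W_j(\delta_0)^{1+\theta}=\mathbb Ee^{\theta X}\le1+\theta D_j(\delta_0)+C(\theta\lambda j)^2\le1+(1+o(1))\theta Ij.$$
By Jensen's inequality, this moment is nondecreasing and submultiplicative in time. Cover $t$ by $\lceil t/j\rceil$ blocks.

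(b) Take $\theta=(hIt)^{-1/2}$ and $X=\log W_t(\omega)$. By convexity, (a) also holds with initial law $\omega$. For fixed $\epsilon>0$,
$$\mathbb E(X-(1+\epsilon)It)^+\le\theta^{-1}e^{-\theta(1+\epsilon)It}\,\mathbb Ee^{\theta X}=o(It).$$
Since $\mathbb EX\ge It-C$ by (5), the claim follows. ∎

## IV. Performance Bound and Optimal Delay

We now return to the intermittent model. We first bound the delay of an arbitrary rule, and then show that $\tau_\alpha$ meets the bound. Define
$$B\triangleq\log\frac{NI^2}{\rho\alpha},\qquad \Psi(m)\triangleq T(e^{m/T}-1),$$
with $\Psi(m)=m$ if $T=\infty$. We consider any sequence of problems, with $g$ and $K$ fixed, such that
$$\alpha\to0,\quad B\to\infty,\quad \frac{\rho B}I\to0,\quad \frac{(B/I)^4}N\to0,\quad \frac{\alpha IT}h\to\infty. \tag{8}$$
Thus aircraft are rare, the image is large, and a fade within $h/I$ frames is much less likely than the permitted false alarm. The densities may be fixed or may have $\chi\to0$. The ratio $B/(IT)$ is unrestricted.

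Under (8), eventually $NI\ge\max(1,I^{-3})$ and $I/\rho\ge1$. Consequently $\log(1/\alpha)\le B$ and $h=O(\log B)$. Also $T\to\infty$, so
$$\sum_{j=0}^{m-1}a^j=(1+o(1))a^m\Psi(m),\qquad \sum_{j=0}^{m-1}a^j\ge ma^m. \tag{9}$$
For a rule $\tau$, let $V$ be the expected number of visits begun by time $\tau$. Then
$$V=\rho\,\mathbb E\sum_{s<\tau}\mathbf 1\{Z_s=\partial\}\le\mathrm{AD}(\tau)+1.$$

### A. Bound on the Delay of Any Rule

The next proof builds on the change of measure method of [3]. It must also control the combined chance of detection over very many short visits.

**Lemma 4.** Fix $\epsilon\in(0,1)$ and let $m=\lfloor(1-\epsilon)B/I\rfloor$. Under (8), $\mathrm{AD}^*(\alpha)\ge(1-o(1))\Psi(m)$.

*Proof.* Take a rule with finite delay and $\mathrm{PFA}\le\alpha$. Generate the first $m$ frames of a visit from a free walk $S_1,\dots,S_m$, with $S_1$ uniform on $\Lambda$, and independent fades. Call the visit *regular* if
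$$|S_i-S_1-(i-1)\bar g|_\infty\le B\sqrt m\quad\text{for all }i\le m.$$
By Hoeffding's maximal inequality, a visit is irregular with probability at most $4e^{-B^2/(2r^2)}$. This is $o(a^m)$, because $m/T=o(B)$.

For a visit beginning at time $s+1$, put $b=1$ outside $\Lambda$ and define
$$M_j=E\Big[\mathbf 1\{S\text{ regular}\}\prod_{i=1}^jb_{s+i}(S_i)\Big],\qquad j\le m.$$
This is a $\mathbb Q$-martingale with mean $M_0\le1$. If $\mathcal E$ is an event determined by these $j$ frames, then the probability that the visit is regular, lasts at least $j$ frames and produces $\mathcal E$ is at most $a^{j-1}\mathbb E_{\mathbb Q}[M_j;\mathcal E]$.

*Large values of $M$ are rare.* Set $\theta=2/(IT)+B^{-1/2}$, so that $\theta h\to0$, and set $w=\lfloor2B\sqrt m\rfloor+1$. Split $M_j$ according to the starting pixel. Within each of the $w^2$ residue classes modulo $w$, the contributions use disjoint pixels and are independent under $\mathbb Q$.

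The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum X_i|^{1+\theta}\le2\sum\mathbb E|X_i|^{1+\theta}$ for independent centred variables and $0\le\theta\le1$. Applying it within classes, and convexity across classes, gives
$$\mathbb E_{\mathbb Q}|M_j-M_0|^{1+\theta}\le C(w^2/N)^\theta\,\mathbb E_{\mathbb Q}W_j(\delta_0)^{1+\theta}.$$
Here we used that imposing regularity, or averaging out pixels outside $\Lambda$, cannot increase the uncentred moment of a contribution.

Let $A=(\alpha\rho m)^{-(1-\epsilon/4)}$. Then $A\to\infty$ and $\alpha\rho mA\to0$, and eventually $\log(AN/w^2)\ge(1-\epsilon/2)B$. Let $\sigma$ be the first $j$ with $M_j>A$. We have $M_\sigma\le4A^{-\theta}|M_\sigma-M_0|^{1+\theta}$. Optional stopping and Lemma 3(a) therefore give
$$\mathbb E_{\mathbb Q}[M_\sigma;\sigma\le j]\le C\exp\{\theta(1+o(1))Ij-\theta(1-\epsilon/2)B\}.$$

Divide $[1,m]$ into blocks of length $\lceil1/(\theta I)\rceil$, starting from the right. Within a block, $a^j$ varies by a bounded factor. Since $\theta I\ge2/T$, the block bounds form a geometric sum dominated by the block ending at $m$. Hence
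$$\sum_{j\le m}a^{j-1}\mathbb E_{\mathbb Q}[M_j;\sigma=j]\le Ca^me^{-\theta(\epsilon/2-o(1))B}=o(a^m). \tag{10}$$

*Early alerts are rare.* Call an alert *early* if it occurs in one of the first $m$ frames of a visit. Early alerts in an irregular visit, or with $M_j>A$ at the alert, have total probability $o(Va^m)$ by (10).

For the other early alerts, sum over the alert time $k$ and the age $j$ of the visit. Since $v_k\ge(1-\rho)^jv_{k-j}$, their probability is at most
$$\sum_k\sum_{j\le m\wedge k}\mathbb E_{\mathbb Q}[\rho A\,v_{k-j};\tau=k]\le\frac{\rho mA}{(1-\rho)^m}\,\mathrm{PFA}(\tau)=o(1).$$
Correct alerts that are not early have probability at most $Va^m$. It follows that $Va^m\ge1-o(1)$ and $\mathbb P(\text{early})=o(Va^m)$.

*Counting frames.* Every visit begun by $\tau$ contributes at least $\min(\text{length},m)$ to the delay, unless it contains an early alert. A visit starts within distance $rm$ of the boundary with probability $o(1)$. Thus
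$$\mathrm{AD}(\tau)\ge(1-o(1))V\sum_{j=0}^{m-1}a^j-m\,\mathbb P(\text{early}),$$
and (9) gives the result. ∎

### B. Response of the HMM Filter

Fix $\epsilon\in(0,1)$, and let $m_1=\lceil(1+\epsilon)B/I\rceil$ and $m_2=\lceil3B/I\rceil$. Call a pixel *interior* if its distance from the complement of $\Lambda$ exceeds $4rm_2$.

**Lemma 5.** Assume (8). Condition on the states and frames up to a time $s<\tau_\alpha$, on an interior value of $Z_{s+1}$, and on no fade in the next $m-1$ steps. Suppose that either $m=m_2$, or $m=m_1$ and $R_s\le1$. Then $\tau_\alpha\le s+m$ with conditional probability $1-o(1)$, uniformly.

*Proof.* We bound $|z_{s+m}|$ from below and $v_{s+m}$ from above.

For $1\le j\le n$, place a square of side $\ell$ uniformly at random among those containing $Z_{s+j}$. Let $W^{(j)}$ be the likelihood ratio of frames $s+j+1,\dots,s+m$ for a uniform start in this square. It has the law of $W_{m-j}(\omega)$ under $\mathbb P_\omega$. Keep in (2) only the paths that last emerge at one of the times $s+j+1$. Since $\omega*g\le1/n$,
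$$|z_{s+m}|\ge v_s(1-\rho)^ma^m\,\frac{\rho n}N\sum_{j=1}^nW^{(j)}.$$
By Lemma 3(b) and Markov's inequality, with probability $1-o(1)$ at least half of the summands exceed $e^{Im-\epsilon B/2}$. Since $\rho n^2/N\asymp e^{-B}/\alpha$, we then have
$$|z_{s+m}|\ge v_s\,\alpha^{-1}\exp\{Im-B-\epsilon B/2-o(B)\}. \tag{11}$$

Let $f_k(x)$ be the probability that a free walk from $x$ leaves $\Lambda$ within $s+m-k$ steps, and put
$$G_k=v_k+\sum_xz_k(x)f_k(x).$$
The aircraft cannot occupy a pixel with $f_k(x)>0$, so $b_k(x)$ has conditional mean one at every such pixel. Also $f_{k-1}(x)=e(x)+\sum_{x'\in\Lambda}g(x'-x)f_k(x')$. On $\{k-1<\tau_\alpha\}$, equation (2) gives
$$\mathbb E[G_k\mid\text{past}]\le G_{k-1}+(1-a)|z_{k-1}|\le\Big(1+\frac1{\alpha T}\Big)G_{k-1}.$$
Since $m/(\alpha T)=o(B)$,
$$\mathbb E[v_{s+m};\tau_\alpha>s+m]\le v_s(1+R_s)e^{o(B)}.$$

Combine this with (11) and Markov's inequality. Outside an event of probability $o(1)$, the inequality $\tau_\alpha>s+m$ would imply
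$$\log(\alpha R_{s+m})\ge Im-B-\log(1+R_s)-3\epsilon B/4-o(B).$$
The right side is positive in both cases of the lemma, because $\log(1+R_s)\le\log(1/\alpha)\le B$ always holds. This contradicts $\tau_\alpha>s+m$. ∎

### C. Optimal Delay

**Theorem 2.** Under (8), for each $\epsilon\in(0,1)$, eventually
$$\Psi\Big((1-\epsilon)\frac BI\Big)\le\mathrm{AD}^*(\alpha)\le\mathrm{AD}(\tau_\alpha)\le\Psi\Big((1+\epsilon)\frac BI\Big).$$
In particular, if $B=O(IT)$, then
$$\mathrm{AD}(\tau_\alpha)\sim\mathrm{AD}^*(\alpha)\sim\Psi(B/I)=T\Big[\Big(\frac{NI^2}{\rho\alpha}\Big)^{1/(IT)}-1\Big].$$
If $B/(IT)\to\infty$, then both delays satisfy $\log(\mathrm{AD}/T)\sim B/(IT)$.

*Proof.* The function $\Psi$ is convex and vanishes at zero, so factors $1+o(1)$ can be absorbed by changing $\epsilon$. The lower bound therefore follows from Lemma 4.

Now take $\tau=\tau_\alpha$. The chain can reach an interior pixel from every state. Lemma 5 thus shows that $\tau$ has finite mean in each problem far enough along the sequence.

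Call a visit beginning at $s+1\le\tau$ *exceptional* if $R_s>1$. The expected number of exceptional visits is at most
$$\rho\,\mathbb E\sum_{s<\tau}\mathbb P(Z_s=\partial\mid y_{[1,s]})R_s=\rho\,\mathrm{AD}(\tau).$$
Any other visit starts at an interior pixel with probability $1-o(1)$. By Lemma 5, it contains the alert with probability at least $(1-o(1))a^{m_1}$. At most one visit contains the alert, so
$$V-\rho\,\mathrm{AD}(\tau)\le(1+o(1))a^{-m_1}. \tag{12}$$

The first $m_1$ frames of a visit contribute at most $\sum_{j<m_1}a^j$ to the delay on average. Divide the rest of the visit into windows of length $m_2$.

A window that starts at an interior pixel ends the visit or produces the alert with probability at least $1/2$. Once the windows are entered, those with interior starts therefore contribute at most $2m_2$ on average. The windows are entered with probability $o(a^{m_1})$ unless the visit is exceptional.

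Every other window stays within distance $5rm_2$ of the boundary. From any start, the walk spends $O(m_2^2)$ expected time in this region before leaving $\Lambda$. Indeed, its coordinate normal to each side is a nondegenerate walk with bounded steps. With nonzero drift, its Green function is bounded. With zero drift, its Green function on the half line is $O(1+d)$ at distance $d$ from the end.

A visit starting at distance $d$ from the boundary reaches such a window before the alert with probability at most $Ca^{m_1}2^{-d/(rm_2)}$. Averaged over the start, these windows contribute $O(a^{m_1}m_2^3/\sqrt N)=o(a^{m_1}m_2)$ per visit.

Collecting the contributions and using (9),
$$\mathrm{AD}(\tau)\le(1+o(1))V\sum_{j=0}^{m_1-1}a^j+2m_2\rho\,\mathrm{AD}(\tau).$$
Since $\rho m_2\to0$, the last term can be absorbed, and $\rho\,\mathrm{AD}(\tau)=o(V)$. Equations (12) and (9) now give $\mathrm{AD}(\tau)\le(1+o(1))\Psi(m_1)$. ∎

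## V. Application: Limits of Vision Based Aircraft Detection

We apply the two theorems to the ISD cost, to sensor design, and to the question of how faint a detectable aircraft can be.

### A. ISD Cost Criterion

**Corollary 1.** Let $\alpha=c/I$. Suppose that (8) holds, $\alpha B\to0$ and $B=O(IT)$. Then
$$J(\tau_\alpha)\sim\inf_\tau J(\tau)\sim c\,\Psi(B/I).$$

*Proof.* Here $c\Psi(B/I)\asymp\alpha B$, so Theorem 2 gives $J(\tau_\alpha)\le(1+o(1))c\Psi(B/I)$. A rule with no greater cost has $\mathrm{PFA}\le\alpha'$, where $\alpha'$ is a fixed multiple of $\alpha B$. Replacing $\alpha$ by $\alpha'$ preserves (8) and changes $B$ by $O(\log B)$. The lower bound of Theorem 2 then applies. ∎

Thus the aircraft rule of [1] is first order optimal in this regime, with the explicit posterior threshold $1-c/I$.

### B. Signal Strength and Preprocessing

Suppose the aircraft shifts the mean of a unit variance Gaussian pixel by $\beta$. Then $\chi=e^{\beta^2}-1$ and $1/\chi=\beta^{-2}-\frac12+o(1)$. If (8) holds, $B=o(IT)$ and $\beta\to0$, then
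$$\mathrm{AD}^*(\alpha)\sim\frac{e^{-\gamma_g-c_g/2}}{\kappa}\;e^{c_g/\beta^2}\,\log\frac{NI^2}{\rho\alpha}.$$
A known trajectory would supply information at rate $\beta^2/2$. Random planar motion makes the rate exponentially small in $1/\beta^2$.

By (7), a constant factor loss in $\chi$ raises the time scale $1/I$ to a power. Keeping only the sign of each pixel gives $\chi\sim2\beta^2/\pi$, which raises $1/I$ to the power $\pi/2+o(1)$. If the aircraft's signature is present independently in each frame with fixed probability $\delta$, then $\chi$ becomes $\delta^2\chi$ and the power is $\delta^{-2}+o(1)$.

### C. Detectability Threshold

**Corollary 2.** Let $T\to\infty$, with $N\sim T^{k_1}$, $\rho=T^{-k_2}$ and $\alpha=(\log T)^{-1/2}$, where $k_1>4$ and $k_2>1$. Fix $x\in\mathbb R$ and suppose
$$\chi=\frac{4\pi\sqrt{\det\Sigma}}{\log T-\log\log T+x}.$$
Then $\mathrm{AD}^*(\alpha)/T$ and $\mathrm{AD}(\tau_\alpha)/T$ both converge to
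$$\exp\big\{(k_1+k_2-2)\,e^{x-\gamma_g}/\kappa\big\}-1.$$

*Proof.* Theorem 1 gives $IT\sim\kappa e^{\gamma_g-x}\log T$. Hence $B\sim(k_1+k_2-2)\log T$, $B/I\asymp T$ and $h\sim\log\log T$. These relations imply (8), and Theorem 2 applies. ∎

A relative change of order $1/\log T$ in signal strength therefore moves the optimal delay from a small fraction of one visit to many whole visits.

## VI. Conclusion

We have found the optimal delay for the aircraft model of [1] and shown that the posterior threshold rule attains it. The information rate that governs this delay obeys an exact universal law for weak signals.

The results assume that the filter uses the true patch and densities. When $B/(IT)\to\infty$, the delay is determined only on the logarithmic scale, and the regime of bounded $IT$ is not covered. We have no closed form for $\kappa$.

## Appendix

### Second Moment Formulas

Let $G(t,x)=g_t(x)^2\mathbf 1\{t\ge1\}$ and $U=\sum_{k\ge0}\chi^{k+1}G^{*k}$, with convolution in space and time. Write $U(t)=\sum_xU(t,x)$. Expanding $\prod(1+\xi)$ into orthogonal monomials gives
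$$\begin{aligned}&\mathrm{Cov}_{\mathbb Q}\big(W_t(x,y),W_t(x',y')\big)\\&\quad=\sum_{1\le i\le j\le t}\sum_{z,w}g_i(z-x)g_i(z-x')\,U(j-i,w-z)\,g_{t-j}(y-w)g_{t-j}(y'-w).\end{aligned}\tag{13}$$
For $\zeta>1$, the definition of $\lambda$ and (4) give
$$\sum_te^{-\zeta\lambda t}U(t)=\Big[\sum_{t\ge1}(e^{-\lambda t}-e^{-\zeta\lambda t})u_t\Big]^{-1}\xrightarrow[\chi\to0]{}\frac{c_g}{\log\zeta}. \tag{14}$$

### Proof of Lemma 1

We have $\mathbb E_{\mathbb Q}W_t(\delta_0)^2=\chi^{-1}\sum_{j\le t}U(j)$. Equation (14) with $\zeta=2$ gives the stated second moment bound. Jensen's inequality $D_t\le\log\mathbb E_{\mathbb Q}W_t^2$, with $\zeta\downarrow1$, gives $I\le\lambda$.

*Step 1: The upper bound in (5).* For any $\ell$, tile the plane with cells of side $\ell$ and let $S_0\sim\omega$. The offset of $S_k$ within its cell is uniform at every time. The change of cell over $t$ steps has entropy at most $C+\log(1+t/n)$.

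Reveal the cells at the multiples of $t$. Each block of $t$ frames, translated by its initial cell, has law $\mathbb P_\omega$. The chain rule and (3) give
$$D_{kt}(\omega)\ge kD_t(\omega)-k[C+\log(1+t/n)].$$
Since $|D_t(\omega)-D_t(\delta_0)|\le\log n$, letting $k\to\infty$ yields $D_t(\omega)\le It+C+\log(1+t/n)$.

When $\chi$ is bounded below, take $\ell=1$. The lemma then follows from this bound and subadditivity. We may therefore assume that $\chi$ is small.

*Step 2: Energy estimates.* Take $\ell=\lfloor\sqrt{\delta/\lambda}\rfloor$, with $\delta>0$ to be fixed in Step 3. Until then, constants do not depend on $\delta$. By (14), for small $\delta$ and then small $\chi$,
$$\bar u\triangleq\sum_{t\le n}U(t)\le C/\log(1/\delta)\le1.$$
The function $U$ is the convolution inverse of $\chi^{-1}\delta_0-G$. Multiplying this identity by time gives
$$tU=U*U*(tG),\qquad t^2U=U*U*(t^2G)+2\,U*U*U*(tG)*(tG).$$
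By (4), the functions $tu_t$, $t^2G$ and $(tG)*(tG)$ are bounded. Hence
$$U(t)\le C\bar u/t,\qquad U(t,x)\le C\bar u/t^2\qquad(1\le t\le n). \tag{15}$$

Define the energy $F(\nu)=\sum_{i=0}^n\|\nu*g_i\|_2^2$. Berger and Nakajima [11] propagate a similar energy along percolation paths. We propagate it along the true trajectory instead. For probability measures $\nu,\nu'$ we claim
$$\mathbb E_{\mathbb Q}W_n(\nu,\nu')^2\le Cn^{-2}(1+F(\nu))(1+F(\nu')), \tag{16}$$
$$\mathbb E_{\mathbb Q}F(W_n(\nu,\cdot))\le C+C\bar uF(\nu). \tag{17}$$

For (16), the mean is at most $C/n$. In (13), one of the durations $i$, $j-i$, $n-j$ is at least $n/3$. Bound its factor by $C/n^2$, using (4) or (15), and sum the other two factors freely. Their sums are bounded by two of $F(\nu)$, $\bar u$ and $F(\nu')$.

The left side of (17) equals
$$F(\nu*g_n)+\sum_{i\le j}\|\nu*g_i\|_2^2\,U(j-i)\,F(g_{n-j}).$$
We have $F(\nu*g_n)\le C$ and $\sum_{j\le n}F(g_j)\le Cn$, and $F(g_j)\le C$ for $j\ge n/3$. The same three cases thus contribute at most $C\bar u$, $C\bar uF(\nu)$ and $C\bar uF(\nu)$. The argument also proves (17) for the transposed kernel $W_n(\cdot,\nu)$.

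*Step 3: The filter has bounded energy.* Let $\nu_j$ be the conditional law of the offset of $S_{jn}$, given the frames so far and the cells at times $n,\dots,jn$.

Given $\nu_j$, let $f=W_n(\nu_j,\cdot)$ for the next $n$ frames, and let $f_\Gamma$ be its restriction to cell $\Gamma$. The next frames and cell have joint density $|f_\Gamma|$ with respect to $\mathbb Q$ and counting measure. Up to translation, $\nu_{j+1}=f_\Gamma/|f_\Gamma|$. By Hölder's inequality,
$$\begin{aligned}\mathbb E[F(\nu_{j+1})^{1/4}\mid\nu_j]&=\sum_\Gamma\mathbb E_{\mathbb Q}\big[|f_\Gamma|^{1/2}F(f_\Gamma)^{1/4}\big]\\&\le(\mathbb E_{\mathbb Q}F(f))^{1/4}\sum_\Gamma(\mathbb E_{\mathbb Q}|f_\Gamma|)^{1/2}\\&\le C+C\bar u^{1/4}F(\nu_j)^{1/4}.\end{aligned}$$
The last line uses (17) and the Gaussian tail bound for the walk. Fix $\delta$ so that $C\bar u^{1/4}\le1/2$. Since $F(\omega)\le2$,
$$\sup_j\mathbb E\log(1+F(\nu_j))\le C. \tag{18}$$

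The same bound holds for the law of an offset given finitely many *future* blocks of frames and cells, recorded relative to the present cell. To see this, translate so that the last cell is fixed. The backward filter then starts from $\omega$ and follows the same recursion with the transposed kernel.

*Step 4: Side information has bounded value.* Let $S_0\sim\omega$. Let $\mathcal H$ be conditionally independent of the later walk and frames given $S_0$, and let $\nu$ be the law of $S_0$ given $\mathcal H$. For $t$ a multiple of $n$, we claim
$$\Delta(y_{[1,n+t]}|\mathcal H)\le D_t(\omega)+C+\mathbb E\log(1+F(\nu)). \tag{19}$$

Let $\Gamma$ and $O$ be the cell and offset of $S_n$. Let $\mathcal H'$ contain the frames $y_{[n+1,n+t]}$ and the cells at times $2n,\dots,n+t$, all relative to $\Gamma$. By the chain rule and (3), the left side of (19) is at most
$$\Delta(y_{[n+1,n+t]}|\mathcal H,\Gamma)+\Delta(y_{[1,n]}|\mathcal H,\Gamma,\mathcal H'). \tag{20}$$
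The translated future has law $\mathbb P_\omega$ and depends on the past only through $O$. So the first term exceeds $D_t(\omega)$ by at most
$$\mathrm{MI}(O;S_0,\Gamma)=\log n-H(S_n|S_0)+H(\Gamma|S_0)\le C.$$

For the second term, let $\nu'$ be the law of $O$ given $\mathcal H'$, placed on cell $\Gamma$. With $\nu,\nu'$ held fixed, put $\mu=\mathbb E_{\mathbb Q}W_n(\nu,\nu')$. By Bayes' rule, the conditional density of $y_{[1,n]}$ is $W_n(\nu,\nu')/\mu$. Jensen's inequality and (16) bound the second term of (20) by
$$C+\mathbb E\log(1+F(\nu))+\mathbb E\log(1+F(\nu'))-2\,\mathbb E\log(n\mu).$$
The term containing $\nu'$ is bounded by Step 3.

The triple $(\mathcal H,\Gamma,\mathcal H')$ has density $n\mu$ with respect to the product of the law of $\mathcal H$, counting measure, and the law of $\mathcal H'$. Nonnegativity of relative entropy gives $\mathbb E\log(n\mu)\ge-H(\Gamma)\ge-C$. This proves (19).

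*Step 5: The remaining bounds.* Apply (19) to consecutive blocks of length $n+t$, taking $\mathcal H$ to be all earlier frames and cells. By (18) and the chain rule,
$$D_{k(n+t)}(\omega)\le k(D_t(\omega)+C).$$
Letting $k\to\infty$ gives the lower bound in (5).

Next apply (19) with $\mathcal H=S_0$. Since $F(\delta_0)\le1+e/\chi$, Step 1 gives (6). Both bounds extend to all $t$, because $D_t$ is nondecreasing and $In\le C$. ∎

### Proof of Lemma 2

We use the replacement strategy of [12], with time gaps as in [13]. The moment estimate adapts the collision expansion of [15]. All expectations are under $\mathbb Q$, constants may depend on $s$, and $\eta=1/20$.

*Step 1: Fourth moments.* Let $\chi$ be small, let $1\le t,d_0\le s/\lambda$, and let $\nu$ be a probability measure. We claim that
$$\mathbb EW_t(\nu)^4\le C(\lambda d_0)^{-\eta}\qquad\text{if }\sup\nu\le C/d_0, \tag{21}$$
and that, if $\sup\nu\le C\lambda$,
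$$\sum_{x_1,y_1,\dots,x_4,y_4}\ \prod_{i=1}^4\nu(x_i)\ \Big|\mathbb E\prod_{i=1}^4\big(W_t(x_i,y_i)-g_t(y_i-x_i)\big)\Big|\le C(\lambda t)^2. \tag{22}$$

Expand the four copies in $\xi$. A nonzero term consists of space-time points, each labelled by the set of at least two copies that use it. Take absolute values and order the points by time, breaking ties by label. A *run* is either a maximal string of points with the same two-element label, or a single point with a larger label.

Let the runs have labels $L_1,\dots,L_k$, with $L_0=\emptyset$. Let $d_j\ge0$ be the time between runs $j-1$ and $j$, with $d_1$ measured from time zero. Put $e_j=1+d_j$ if $|L_j|\ge3$, and $e_j=1$ otherwise.

Sum over positions from the last run backwards. The noise weights and internal steps of a two-element run sum to $U$ of its duration. At the first point of run $j$, sum one incoming transition kernel and bound the others by their maxima. The resulting factor is at most
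$$\frac{C\,e_{j-1}}{e_j(1+d_{j-1}+d_j)}, \tag{23}$$
for the following reasons.

- If $|L_{j-1}|\le2$, some copy in $L_j$ is absent from $L_{j-1}$. Its kernel is at most $C/(1+d_{j-1}+d_j)$.
- If $|L_{j-1}|\ge3$, use $C/(1+d_j)\le Ce_{j-1}/(1+d_{j-1}+d_j)$.
- If $|L_j|\ge3$, a further kernel supplies the factor $C/e_j$.

The factors $e_j$ telescope. Insert $((1+t)/(1+d_k))^\eta\ge1$ and sum over $d_k,\dots,d_1$ using
$$\sum_{d'\ge0}\frac{(1+d')^{-\eta}}{1+d+d'}\le C(1+d)^{-\eta}.$$
This gives $C^k((1+t)/(1+d_0))^\eta$.

The run durations total at most $s/\lambda$. At the cost of a factor $e^{\zeta s}$, we may weight each duration $d$ by $e^{-\zeta\lambda d}$. A two-element run then contributes at most $C/\log\zeta$, by (14). Any other run contributes at most $C\chi$, by (1). There are at most $11^k$ label sequences, so the series in $k$ converges for a fixed large $\zeta$ and small $\chi$. This proves (21). The proof is unchanged if time is reversed or some of the $\xi$ are replaced by zero.

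In (22), every copy must use a point. Take $d_0=t$. The kernel leading to a copy's first point is at most $C\lambda\le C\lambda t/(1+d_{j-1}+d_j)$. Each run that introduces a new copy therefore gains a factor $C\lambda t$ in (23). Either two runs do so, or the first run contains all four copies and gains two such factors itself. This proves (22).

*Step 2: Gaps and cutoffs.* Now let $t=\lfloor s/\lambda\rfloor$ and $W=W_t(\varphi)$. By (21), $W\log W$ is uniformly integrable. It suffices to compare any two sequences of models with $\chi\to0$, and show that
$$\mathbb Ef(W)-\mathbb Ef(W')\to0 \tag{24}$$
for every bounded $f$ with three bounded derivatives.

Let $1/\epsilon$ be a large integer. Up to rounding, split time into $s/\epsilon$ periods. Each consists of a *gap* of $\epsilon^2/\lambda$ frames followed by a *strip* of $(\epsilon-\epsilon^2)/\lambda$ frames. Replace $\xi$ by zero in the gaps.

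To bound the squared $L^2$ error, classify each deleted monomial by its first time $j$ in a gap. Let $k(j)$ be the last time before that gap. The monomial's preceding point, if any, is at a time $i\le k(j)$. Since $\|\varphi*g_i\|_2^2\le C\lambda$ and $\sum_{i\le t}U(i)\le C$, the squared error is at most
$$C\lambda\sum_{j\text{ in a gap}}\Big(1+\sum_{1\le i\le k(j)}u_{j-i}\Big)\le C\epsilon\log(1/\epsilon).$$

Rescale a position $x$ at time $k$ to $\bar x=\sqrt\lambda\,\Sigma^{-1/2}(x-ES_k)$. Choose a continuous $0\le\psi\le1$ that equals one on the ball of radius $\epsilon^{-\eta}$ and vanishes outside the ball of twice that radius. Insert $\psi(\bar x)$ at both ends of every strip. By Doob's inequality for the walk, the additional $L^1$ error is at most $C\epsilon^{2\eta}$.

*Step 3: Limits of the strips.* Fix $\epsilon$, and let $\mathsf v=\lambda/\sqrt{\det\Sigma}$ be the area of a rescaled pixel. For a strip with kernel $W(x,y)$, define the random measure
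$$\mathcal M=\mathsf v\sum_{x,y}\psi(\bar x)W(x,y)\psi(\bar y)\,\delta_{(\bar x,\bar y)}.$$
Its mean converges to $\psi(x)\mathsf k_{\epsilon-\epsilon^2}(y-x)\psi(y)\,dx\,dy$, where $\mathsf k$ is the standard heat kernel. For continuous $\phi$, equation (13) gives
$$\mathrm{Var}\,\mathcal M(\phi)=\lambda\mathsf v\sum_{i\le j}\sum_{z,w}\frac{U(j-i,w-z)}{\sqrt{\det\Sigma}}\,\Phi(i,z,j,w)^2.$$
Here $\Phi$ averages $\psi\phi\psi$ over the endpoints of a walk run backwards from $(i,z)$ and a walk run forwards from $(j,w)$. In rescaled variables, $\Phi$ converges uniformly to its Brownian analogue and has uniform Gaussian decay in $\bar z$. The factor $\lambda\mathsf v$ makes the sum over $(i,z)$ a Riemann sum.

Let $\hat g_j(k)$ be the characteristic function of the law $g_j^2/u_j$, centred at $j\bar g$ and rescaled. By the local limit theorem, $\hat g_j(k)\to e^{-|k|^2x/4}$ when $\lambda j\to x>0$. Also $|1-\hat g_j(k)|\le C|k|\sqrt{\lambda j}$, because $g_j^2/u_j\le Cg_j$. By dominated convergence, the Laplace–Fourier transform of the rescaled measure $U/\sqrt{\det\Sigma}$ satisfies, for $\zeta>1$,
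$$\frac{(\det\Sigma)^{-1/2}}{\sum_{j\ge1}\big(e^{-\lambda j}-e^{-\zeta\lambda j}\hat g_j(k)\big)u_j}\longrightarrow\frac{4\pi}{\log(\zeta+|k|^2/4)}.$$
By the continuity theorem, the limit of $\mathrm{Var}\,\mathcal M(\phi)$ is therefore the same in every model.

The strip measures live on a compact set and have bounded mean mass. Along a subsequence, they converge in law to independent measures $\mathcal M_1,\mathcal M_2,\dots$ in the first model and $\mathcal M'_1,\mathcal M'_2,\dots$ in the second. By (22), means and variances pass to the limit, so they agree in the two models. By the local limit theorem in the gaps, the modified $W$ converges in law to
$$\int\mathsf k_{1+\epsilon^2}(x_1)\,\mathcal M_1(dx_1,dy_1)\,\mathsf k_{\epsilon^2}(x_2-y_1)\,\mathcal M_2(dx_2,dy_2)\cdots, \tag{25}$$
and similarly for $W'$.

*Step 4: Replacement.* Take the two families independent, and replace $\mathcal M_j$ by $\mathcal M'_j$ in (25), from the last strip to the first. At stage $j$, the expression is $\mathcal M_j(A^-\otimes A^+)$. The random continuous function $A^-$ uses only earlier strips of the first model, and $A^+$ uses only later strips of the second.

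Each function is separated from strip $j$ by a gap. Before the limit, $A^+(y)$ is bounded by a likelihood ratio whose initial law is at most $C\lambda/\epsilon^2$. Since $\varphi\le C\mathsf v$, the same holds for $A^-(x)$ in reversed time, up to a constant factor. Equation (21) and Fatou's lemma give
$$\sup_x\mathbb EA^\pm(x)^4\le C\epsilon^{-2\eta}.$$

Let $X=(\mathcal M_j-\mathbb E\mathcal M_j)(A^-\otimes A^+)$. Apply (22) to the discrete strip, with $\nu$ uniform on the cutoff ball, whose rescaled area is $O(\epsilon^{-2\eta})$. Independence, Hölder's inequality and Fatou's lemma give
$$\mathbb EX^4\le C\epsilon^{-4\eta}\,\epsilon^{-8\eta}\,\epsilon^2.$$
Hence $\mathbb E|X|^3\le C\epsilon^{3/2-9\eta}$, and the same holds with $\mathcal M'_j$.

Given $A^\pm$, the replacement preserves the mean and the variance. By Taylor's formula, it changes the expectation of $f$ by $O(\epsilon^{3/2-9\eta})$. Summing over the $s/\epsilon$ strips gives $O(\epsilon^{1/20})$. This bound and the errors of Step 2 vanish as $\epsilon\to0$, which proves (24). ∎

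## References

[1] J. James, J. J. Ford and T. L. Molloy, "Quickest detection of intermittent signals with application to vision based aircraft detection," arXiv:1804.09846.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, pp. 22–46, 1963.

[3] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, pp. 2917–2929, 1998.

[4] C.-D. Fuh and A. G. Tartakovsky, "Asymptotic Bayesian theory of quickest change detection for hidden Markov models," arXiv:1607.00624.

[5] J. J. Ford, J. James and T. L. Molloy, "Exactly optimal Bayesian quickest change detection for hidden Markov models," arXiv:2009.00150.

[6] A. G. Tartakovsky, N. R. Berenkov, A. E. Kolessa and I. V. Nikiforov, "Optimal sequential detection of signals with unknown appearance and disappearance points in time," *IEEE Trans. Signal Process.*, vol. 69, pp. 2653–2662, 2021.

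[7] A. Agaskar and Y. M. Lu, "Optimal detection of random walks on graphs: Performance analysis via statistical physics," arXiv:1504.06924.

[8] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: Inferring a random walk from noisy images," arXiv:2404.07263.

[9] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144.

[10] Q. Berger, F. Caravenna and N. Turchi, "Strong disorder for stochastic heat flow and 2D directed polymers," arXiv:2508.02478.

[11] Q. Berger and S. Nakajima, "Sharp behavior of the free energy for the two-dimensional directed polymer model," arXiv:2605.30707.

[12] F. Caravenna, R. Sun and N. Zygouras, "The critical 2d stochastic heat flow," arXiv:2109.03766.

[13] L.-C. Tsai, "Stochastic heat flow by moments," preprint, 2024.

[14] H. Drillick, J. Hou and S. Parekh, "A universality result for the critical 2d stochastic heat flow," arXiv:2609.15832.

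[15] F. Caravenna, R. Sun and N. Zygouras, "On the moments of the (2+1)-dimensional directed polymer and stochastic heat equation in the critical window," *Commun. Math. Phys.*, vol. 372, pp. 385–440, 2019.

[16] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.
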